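# A Sharp Stiffness Threshold for the Computational Error of Policy Evaluation in Integral Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral reinforcement learning (IntRL) evaluates a policy by applying a quadrature rule to states sampled with period $h$. This leaves an error that further trajectories do not reduce. We determine when this error floor is unavoidable. The setting is a deterministic closed loop with an exponentially stable equilibrium, an unknown $C^\beta$ vector field ($\beta\ge2$), a known utility function, resets within a bounded region, and $h$ below a fixed constant. The answer depends on the stiffness ratio $\kappa$, the fastest decay rate at the equilibrium divided by the slowest.

If $\kappa\ge\beta$, no algorithm improves on the quadrature rate $h^{\beta+1}$, even with unlimited exact data. If $\kappa<\beta$, there is no floor: $O(\log^2(1/\varepsilon))$ exact samples recover the state at any time between two samples to accuracy $\varepsilon$. With sensor error $\delta$, the minimax error of policy evaluation has order $\delta+\delta^{1-\theta}h^{(\beta+1)\theta}$, where $\theta=\min\{1,\kappa/\beta\}$. With $M$ samples in Gaussian noise, fixed $h$ and $\kappa<\beta$, it is $M^{-(1-\theta)/2}$ up to logarithms. The lower bounds hold near every smooth closed loop with $\kappa>1$, and the last two rates are attained when its extreme eigenvalues are semisimple.

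Finally, one continuous-time feedback policy can be designed to remove the floor exactly when the uncontrollable modes have stiffness ratio below $\beta$.

## 1 Introduction

Most of reinforcement learning (RL) is formulated in discrete time, where the data show every transition that contributes to the cost. A physical system also accumulates cost between measurements. Continuous-time RL must therefore account for a part of the trajectory that it never sees.

IntRL (Vrabie & Lewis, 2009) does so by numerical integration. Its policy evaluation (PEV) step uses

$$
V(x(t))-V(x(t+\Delta T))=\int_t^{t+\Delta T}\ell(x(s))\,ds\approx\sum_{i=1}^N w_i\,\ell(x(t_i)), \tag{1}
$$

where $\ell$ is the utility under the current policy and the sensor fixes the evenly spaced times $t_i$. Cao & Pan (2024) study how the quadrature error in (1) propagates through policy iteration. For integrands of smoothness $b$, they obtain a local error bound $O(N^{-b})$ using Bayesian quadrature, which is worst-case optimal for a single integral. Terms depending on the sampling period also appear in the bounds of Zhang et al. (2023), Mou & Zhu (2024), Zhu et al. (2025) and Yao et al. (2026). Special structure can remove them, as Zhu et al. (2025) show for undiscounted linear-quadratic problems.

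The integrals in (1) all come from one vector field, so samples on one trajectory may carry information about the gaps on another. Zeng et al. (2022) give a Nyquist-type condition for recovering a field from its exact sampled flow map, assuming suitable Koopman-invariant subspaces. In the other direction, Schötz & Siebel (2024) use periodic motions to construct different fields with identical samples. These results do not give the best accuracy with which a stabilizing policy can be evaluated.

We show that **the computational error of PEV is unavoidable exactly when the stiffness of the closed loop is at least its smoothness**. To see why these quantities are compared, consider

$$
\dot x_1=-x_1,\qquad \dot x_2=-\kappa x_2+\eta\,|x_1|^{\kappa}\sin\Big(\frac{2\pi}{h}\log|x_1|\Big). \tag{2}
$$

The last term has no net effect over a sampling period, from any initial state, so $\eta$ is invisible. Its smoothness at $x_1=0$, however, is exactly $\kappa$. A learner who knows that the field is smoother can rule it out.

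The qualitative mechanism is classical. It underlies Sternberg's (1957) linearization of contractions and Kopell's (1970) work on commuting diffeomorphisms. Kvalheim & Revzen (2021) make the same comparison between Hölder smoothness and spectral spread to prove uniqueness of Koopman eigenfunctions. Constructing fractional iterates by passing to a fixed point and back goes back to Koenigs (1884). We use these ideas and do not claim them. What we add is a finite-sample theory with matching upper and lower bounds.

Our contributions, in the reset model of Section 2, are as follows. **(1)** When $\kappa<\beta$, we give an algorithm by which a sensor of fixed period simulates an arbitrarily fast one, with polylogarithmic overhead for exact data. **(2)** We bound the minimax error of PEV from above and below, jointly in the period and the accuracy of the sensor. At a fixed period we also bound its decay in the number of samples, with and without noise. The bounds match, up to logarithms in the number of samples, near every smooth closed loop with $\kappa>1$ and semisimple extreme eigenvalues. **(3)** We characterize when one data-collecting policy can remove the floor. Exact data from that policy then yield an $\varepsilon$-optimal controller for every small $\varepsilon$, from any initial state whose optimal trajectory stays inside the region studied.

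Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendix.

## 2 Problem Formulation

Consider the system and performance index

$$
\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty \big(q(x)+u^\top Ru\big)\,dt,
$$

where $x\in\mathbb R^n$, $f(0)=0$ and $R$ is a constant positive definite matrix. The internal dynamics $f$ is unknown, while $g$, $q$ and $R$ are known. As in IntRL, a policy $u(x)$ acts in continuous time, but the learner sees only samples. Write

$$
F=f+gu,\qquad \ell=q+u^\top Ru,\qquad V(x)=\int_0^\infty \ell(\varphi_t(x))\,dt,
$$

where $\varphi_t$ is the flow of $F$.

Fix a real number $\beta\ge2$ and let $p=\lceil\beta\rceil-1$. A function is $C^\beta$ if its derivatives of order $p$ are Hölder continuous with exponent $\beta-p\in(0,1]$. We assume that $\ell$ is positive definite and locally $C^{\beta+1}$. If $F$ is $C^\beta$, the integrand in (1) is $C^{\beta+1}$ in time. The rate $N^{-b}$ of Cao & Pan (2024) thus corresponds to $h^{\beta+1}$.

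**Definition 1 (Stiffness Ratio).** For a Hurwitz matrix $A$ with eigenvalues $\mu_i$, let
$$\kappa(A)=\frac{\max_i|\operatorname{Re}\mu_i|}{\min_i|\operatorname{Re}\mu_i|}.$$
The eigenvalues attaining the maximum or the minimum are called *extreme*.

Let $\Omega\subset\mathcal X$ be compact neighborhoods of the origin. Values are wanted on $\Omega$, and resets are allowed in $\mathcal X$.

**Assumption 1 (Smoothness, Stability and Stiffness).** For given $\kappa,\Lambda\ge1$, the field $F$ belongs to the class $\mathcal F(\beta,\kappa,\Lambda)$ defined by the following conditions, where $A=DF(0)$ and $t\ge0$.

- **(A1)** $F(0)=0$ and $\|DF\|_{C^{\beta-1}(\mathbb R^n)}\le\Lambda$.
- **(A2)** $|\varphi_t(x)|\le\Lambda e^{-t}|x|$ for $x\in\mathcal X$. For $x\in\Omega$, the ball of radius $1/\Lambda$ about $\varphi_t(x)$ lies in $\mathcal X$.
- **(A3)** $\|e^{-tA}\|\le\Lambda e^{\kappa t}$.

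This is a quantitative form of a familiar requirement. Call a policy *admissible* if $u(0)=0$, $A$ is Hurwitz, $\mathcal X$ lies in the basin of attraction, and trajectories from $\Omega$ stay in the interior of $\mathcal X$. Take an admissible $C^\beta$ closed loop and any $\kappa>\kappa(A)$. After a modification outside a large ball and a change of time unit, it satisfies Assumption 1 for some $\Lambda$. One may take $\kappa=\kappa(A)$ if the extreme eigenvalues are semisimple.

**Definition 2 (Readings).** To take a *reading*, the learner chooses $x\in\mathcal X$ and an integer $j\ge0$, possibly adaptively, and receives $\varphi_{jh}(x)+e$. The readings are:

- *exact* if $e=0$;
- *$\delta$-accurate* if $e$ is arbitrary with $|e|\le\delta$;
- *Gaussian* if the errors are independent $\mathcal N(0,\varsigma^2I)$ with $\varsigma>0$.

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $n,\beta,\kappa,\Lambda,\Omega,\mathcal X$ and $\ell$.

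We ask two questions. **(1)** How accurately can any algorithm compute $V$ from readings? **(2)** Can the choice of policy improve this accuracy?

## 3 Theoretical Analysis

### 3.1 Recovering the State Between Samples

Let $\tau_0$ be a small constant, fixed in Appendix A. For $h\le\tau_0/(p+1)$, put $\tau=h\lceil\tau_0/h\rceil$ and $\Phi=\varphi_\tau$. One reading evaluates $\Phi$. The unobserved map $\varphi_t$, for $0\le t\le h$, commutes with $\Phi$, so

$$
\varphi_t=\Phi^{-k}\circ\varphi_t\circ\Phi^k .
$$

It is therefore enough to shift time at distance about $r=e^{-k\tau}$ from the origin. A polynomial model is accurate to order $r^\beta$ there, and the return trip multiplies errors by $r^{-\kappa}$.

Fix points $\zeta_i$ in the ball of radius $1/\Lambda$ that are unisolvent for polynomials of degree $p$. Let $\mathcal Q$ be a fixed closed ball of polynomial vector fields of degree at most $p$. Choose it to contain the Taylor polynomials at $0$ of all the fields $F_r(y)=F(ry)/r$, for $0<r\le1$ and $F$ in the class. Write $\psi^Q$ for the flow of $Q$.

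**Algorithm 1 (Virtual Sensor).** The inputs are $x\in\Omega$, $t\in[0,h]$, a depth $k\ge0$, and tolerances $\sigma_0\ge\dots\ge\sigma_k>0$. Put $r=e^{-k\tau}$.

1. *Descend.* Set $x_0=x$. For $0\le j<k$, let $x_{j+1}$ be a $\sigma_j$-accurate reading of $\Phi(x_j)$.
2. *Fit.* Take $\sigma_k$-accurate readings $\hat\Phi(r\zeta_i)$. Choose $Q\in\mathcal Q$ minimizing $\max_i|r\psi^Q_\tau(\zeta_i)-\hat\Phi(r\zeta_i)|$.
3. *Shift.* From $\sigma_k$-accurate readings, form the degree $p+1$ interpolant $\hat d$ of
$$d(s)=\varphi_s(x_k)-r\psi^Q_s(x_k/r)$$
at $s=0,h,\dots,(p+1)h$. Set $y_k=r\psi_t^Q(x_k/r)+\hat d(t)$.
4. *Ascend.* For $j=k-1,\dots,0$, start at $w=y_{j+1}$ and repeat
$$w\leftarrow w+y_{j+1}-\hat\Phi(w)$$
a total of $\lceil\log_2(1/\sigma_k)\rceil$ times, with $\sigma_j$-accurate readings. Call the result $y_j$. Return $y_0$.

**Proposition 1 (Error of the Virtual Sensor).** *There are $h_0,c,C>0$ with the following property. Suppose that Assumption 1 holds, $h\le h_0$, and*

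$$
S:=\sum_{j=0}^k e^{\kappa j\tau}\sigma_j+h^{\beta+1}r^{\beta-\kappa}\le c. \tag{3}
$$

*Then Algorithm 1 resets only within $\mathcal X$, takes at most $C(k+1)\log(1/\sigma_k)$ readings, and satisfies*

$$
|y_j-\varphi_t(x_j)|\le CSe^{-\kappa j\tau},\qquad 0\le j\le k. \tag{4}
$$

*In particular, $|y_0-\varphi_t(x)|\le CS$.*

The proof is in Appendix B. The last term of (3) is the quadrature error multiplied by $r^{\beta-\kappa}$. Increasing the depth reduces it precisely when $\kappa<\beta$.

### 3.2 The Optimal Error of PEV

Define

$$
\omega_\kappa(h,\delta)=\delta+\delta^{1-\theta}h^{(\beta+1)\theta},\qquad \theta=\min\{1,\kappa/\beta\},
$$

with the convention $0^0=1$. The second term is a weighted geometric mean of the sensor error and the quadrature error.

**Theorem 1 (Upper Bounds).** *There are $h_0,\delta_0,C>0$ such that the following hold for $h\le h_0$, uniformly over $F\in\mathcal F(\beta,\kappa,\Lambda)$ and $x\in\Omega$.*

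*(i) If $0\le\delta\le\delta_0$ and $\omega_\kappa(h,\delta)>0$, finitely many $\delta$-accurate readings give $V(x)$ with error at most $C\omega_\kappa(h,\delta)$.*

*(ii) Let $\kappa<\beta$. For $t\in[0,h]$ and $0<\varepsilon\le1/2$, at most $C\log^2(1/\varepsilon)$ exact readings give $\varphi_t(x)$ with error at most $\varepsilon$. For fixed $h$, $M$ exact readings give $V(x)$ with error $O\big((M^{-1}\log^2M)^{\beta+1}\big)$.*

*(iii) Let $\kappa<\beta$. For fixed $h$ and $\varsigma$, $M$ Gaussian readings give $V(x)$ with expected error $O\big(M^{-(\beta-\kappa)/(2\beta)}\log^3M\big)$.*

The proof is in Appendix C. Part (ii) recovers the quadrature rate, with the total number of readings in place of the sampling frequency. More generally, each sample that a method requests from a faster sensor can be supplied to accuracy $\varepsilon$ at the cost of $O(\log^2(1/\varepsilon))$ readings.

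The lower bounds hold in an arbitrarily small neighborhood of a given system.

**Theorem 2 (Local Lower Bounds).** *Let $F_0\in\mathcal F(\beta,\kappa,\Lambda/2)$ be $C^\infty$, with $\kappa_0:=\kappa(DF_0(0))>1$. For any $\rho_0>0$, let*
$$\mathcal U=\{F\in\mathcal F(\beta,\kappa,\Lambda):\|F-F_0\|_{C^\beta}\le\rho_0\}.$$
*There are $x_*\in\Omega$ and $h_1,c>0$, depending also on $F_0$ and $\rho_0$, such that the following hold for $h\le h_1$. All errors are worst-case errors over $\mathcal U$ in estimating $V(x_*)$.*

*(i) For $0\le\delta\le1$, every algorithm using $\delta$-accurate readings has expected error at least $c\,\omega_{\kappa_0}(h,\delta)$, however many readings it takes.*

*(ii) Every deterministic algorithm using $M\ge1$ exact readings has error at least $cM^{-(\beta+1)}$.*

*(iii) Let $\kappa_0<\beta$, and fix $h$ and $\varsigma$. Every algorithm using $M\ge1$ Gaussian readings has expected error at least $c_{h,\varsigma}M^{-(\beta-\kappa_0)/(2\beta)}$.*

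The proof is in Appendix D. Combining the two theorems gives the threshold.

**Corollary 1 (Stiffness Threshold).** *In the setting of Theorem 2, suppose $\kappa=\kappa_0$, as can be arranged when the extreme eigenvalues are semisimple. For small $h$ and $\delta$, the minimax error of PEV over $\mathcal U$ and $x\in\Omega$ has the following order. In the last two rows, $h$ is fixed and logarithms are omitted.*

| Readings | $\kappa<\beta$ | $\kappa\ge\beta$ |
|---|---|---|
| Exact, unlimited | $0$ | $h^{\beta+1}$ |
| $\delta$-accurate, unlimited | $\delta+\delta^{1-\kappa/\beta}h^{(\beta+1)\kappa/\beta}$ | $\delta+h^{\beta+1}$ |
| $M$ exact, deterministic algorithm | $M^{-(\beta+1)}$ | does not tend to $0$ |
| $M$ Gaussian | $M^{-(1-\kappa/\beta)/2}$ | does not tend to $0$ |

The first row does not need semisimplicity. If $\kappa_0<\beta$, apply Theorem 1 with any $\kappa\in(\kappa_0,\beta)$. If $\kappa_0\ge\beta$, both theorems have $\theta=1$.

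Chosen resets are used for the rates, but the floor also disappears for logged data. Let $\kappa<\beta$. Suppose trajectories start on a $\Delta$-net of $\mathcal X$ and are sampled exactly up to time $\log(1/\Delta)$. By (A2) and Lemma 1(a) below, two fields in the class that agree with this log differ by $O(\Delta)$ on every possible reading. The exact readings of one are then valid $O(\Delta)$-accurate readings of the other. By Theorem 1(i), their values differ by $O(\Delta^{1-\kappa/\beta})$ on $\Omega$.

### 3.3 Removing the Floor by Policy Design

Feedback changes the stiffness ratio. This gives one precise meaning to the computation-aware policies proposed by Cao & Pan (2024).

In this subsection, $f$ is $C^\beta$, while $g$, $q$ and the policies are $C^\infty$. An admissible policy $u^{(0)}$ is given. Let $\kappa_{\rm u}$ be the stiffness ratio of the uncontrollable eigenvalues of $(Df(0),g(0))$, with $\kappa_{\rm u}=1$ if there are none.

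**Theorem 3 (Control Without an Error Floor).** *The smallest stiffness ratio of an admissible policy is $\kappa_{\rm u}$. Moreover:*

*(i) If $\kappa_{\rm u}\ge\beta$ and $f$ is $C^\infty$, the evaluation of every admissible policy from its own readings has the floor $h^{\beta+1}$ of Theorem 2.*

*(ii) If $\kappa_{\rm u}<\beta$, there are an admissible policy and $h_0>0$ with the following property. For each fixed $h\le h_0$, $O(\log^2(1/\varepsilon))$ exact readings under this one policy give $f(x)$ to accuracy $\varepsilon$, at any $x\in\Omega$.*

*(iii) In case (ii), suppose also that $q(x)\ge c|x|^2$ on $\Omega$, and that an optimal trajectory from $x_0$ lies in the interior of $\Omega$. For small $\varepsilon$, $O(\varepsilon^{-n}\log^2(1/\varepsilon))$ such readings determine a controller $u^{(0)}(x)+v(t)$ whose cost from $x_0$ is at most $\inf_uJ(x_0,u)+\varepsilon$.*

The proof is in Appendix E. Here the constants also depend on the plant and the designed policy. Case (ii) includes every plant with a controllable linearization, even if its optimal closed loop is stiff. The sample count in (iii) comes from a plain grid and is not claimed to be optimal.

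## 4 Examples

**Example 1 (Benchmarks of Cao & Pan).** Their linear system has $\kappa(A)\approx1.2$ under both the initial and the optimal gain. Their nonlinear system has $g(0)=0$, and its linearization has eigenvalues $(-3\pm\mathrm i\sqrt7)/4$. Every smooth admissible policy therefore has $\kappa(A)=1$.

These closed loops are below the threshold for all $\beta\ge2$. By Theorem 1(ii), a sufficiently small fixed sampling period allows them to be evaluated to arbitrary accuracy.

**Example 2 (A Floor in Control Cost).** Let $\kappa\ge\beta$, and put $s=-\log|x_1|$, $a(s)=\eta\cos(2\pi s/h)$ and $\eta=ch^{\beta+1}$. On $|x_1|\le1$, consider the two plants

$$
\dot x_1=-x_1,\qquad \dot x_2=-\kappa x_2\pm a'(s)e^{-\kappa s}+u,
$$

with utility $x_1^2+x_2^2+u^2$. By (12) below, the perturbations are bounded in $C^\beta$ uniformly in $h$. Under any common input signal, the plants have identical samples. A digital controller, whose input is determined by samples alone, therefore applies the same signal to both, whatever digital experiments came before.

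Start from $(1,0)$. Then $x_2=\mathcal Lu\pm z$, where $\mathcal L$ is convolution with $e^{-\kappa t}$ and $z(t)=(a(t)-\eta)e^{-\kappa t}$. The costs and their minimizers in $L^2$ are

$$
J_\pm(u)=\tfrac12+\|\mathcal Lu\pm z\|^2+\|u\|^2,\qquad u_\pm=\mp(I+\mathcal L^*\mathcal L)^{-1}\mathcal L^*z.
$$

We have $J_\pm(u)-J_\pm(u_\pm)\ge\|u-u_\pm\|^2$ and $\mathcal L^*z(t)=-\eta e^{-\kappa t}\big(\frac1{2\kappa}+O(h)\big)$. For small $h$, every digital controller thus has excess cost at least $\|u_+\|^2\gtrsim h^{2\beta+2}$ on one of the plants.

Now collect data under the continuous-time feedback $u=(\kappa-1)x_2$. The stiffness ratio becomes $1$. The construction in Theorem 3(iii), with $u^{(0)}=0$, then gives an input signal with arbitrarily small excess cost, using the same sensor.

## 5 Conclusion and Discussion

For a deterministic, exponentially stable closed loop, the stiffness ratio decides whether quadrature error is a limit of the data. At or above the smoothness $\beta$, the rate $h^{\beta+1}$ is optimal among all algorithms. Below it, additional trajectories and sensor accuracy can replace sampling speed, at the rates in Corollary 1.

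The results require a sampling period below a fixed constant, and the algorithms use resets. Their constants depend on the dimension, and the sample bounds deteriorate as $\kappa$ approaches $\beta$. The lower bounds do not treat $\kappa_0=1$. We have not determined sharp rates for logged data, for systems with process noise, or for the excess cost of the learned controller.

# Appendix

## A Preliminary Estimates

Let $L=1+\Lambda\max_\Omega|x|$, and let $B_L$ be the ball of radius $L$ about the origin. Fix any norm $\|\cdot\|$ on polynomial fields of degree at most $p$. Choose $\tau_0\le1/2$ so that, for $0\le s\le2\tau_0$:

- $\varphi_s-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathbb R^n$;
- $|\varphi_{-s}(y)-y|\le1/(8\Lambda)$ for $y\in B_L$;
- the time-$s$ flows of $F_r$, $r\le1$, and of every $Q\in\mathcal Q$ map $B_L$ into $B_{2L}$;
- for some $c>0$ and all $P,Q\in\mathcal Q$,

$$
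\max_i|\psi^Q_s(\zeta_i)-\psi^P_s(\zeta_i)|\ge cs\|Q-P\|. \tag{5}
$$

The first three properties follow from (A1) and the boundedness of $\mathcal Q$. For the last, Gronwall's inequality gives $|\psi_s^Q(\zeta_i)-\psi_s^P(\zeta_i)|\lesssim s\|Q-P\|$. Substitution in the integral equations then gives

$$
\psi^Q_s(\zeta_i)-\psi^P_s(\zeta_i)=s(Q-P)(\zeta_i)+O(s^2\|Q-P\|).
$$

Unisolvence yields (5) for small $s$. From now on $\tau_0$ is fixed. Since $\tau\in[\tau_0,2\tau_0]$, the constants below are uniform in $h$.

**Lemma 1 (Forward Estimates).** *For $x,x'\in\mathcal X$ and $t\ge0$:*

*(a) $|\varphi_t(x)-\varphi_t(x')|\lesssim e^{-t}|x-x'|$.*

*(b) The $C^{\beta+1}$ norm of $s\mapsto\ell(\varphi_s(x))$ on $[t,t+1]$ is $O(e^{-t})$.*

*Proof.* (a) Differentiating (A2) at the origin gives $\|e^{tA}\|\le\Lambda e^{-t}$. Since $DF$ is Lipschitz, the difference of the two trajectories solves a linear equation with matrix $A+O(e^{-t})$. Variation of constants and Gronwall's inequality give the claim.

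(b) Put $r=e^{-t}$. On $[t,t+1]$, the curve $\varphi_s(x)/r$ is bounded and solves the equation with field $F_r$. These fields are uniformly $C^\beta$ on bounded sets, so the curve is bounded in $C^{\beta+1}$. Since $\ell(0)=0$, the functions $\ell(r\,\cdot)/r$ are uniformly $C^{\beta+1}$ on bounded sets. Composing proves the claim. ∎

**Lemma 2 (Backward Stability).** *Let $a_j,y_j$, for $j_0\le j\le k$, satisfy $|a_j|\le2Le^{-j\tau}$, $|a_k-y_k|\le d_k$, and*

$$
|a_{j+1}-\Phi(a_j)|+|y_{j+1}-\Phi(y_j)|\le d_j,\qquad j<k.
$$

*If $S'=\sum_je^{\kappa j\tau}d_j$ is below a constant, then $|a_j-y_j|\lesssim S'e^{-\kappa j\tau}$ for all $j$. The constants do not depend on $j_0\ge0$ or $k$.*

*Proof.* Put $\Delta_j=y_j-a_j$ and $m_j=e^{\kappa j\tau}|\Delta_j|$. We use backward induction, starting from $m_k\le S'\le1$.

Suppose $m_i\le1$ for all $i>j$. The map $\Phi^{-1}$ is 2-Lipschitz and $\kappa\ge1$. Hence, for $j\le i<k$,

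$$
|\Delta_i|\le2(|\Delta_{i+1}|+d_i)\le4e^{-i\tau}.
$$

Also $\|D\Phi(y)-e^{\tau A}\|\lesssim|y|$. It follows that $\Delta_{i+1}=e^{\tau A}\Delta_i+R_i$, where

$$
|R_i|\lesssim e^{-i\tau}|\Delta_i|+d_i\lesssim e^{-i\tau}|\Delta_{i+1}|+d_i .
$$

Solving backward gives

$$
\Delta_j=e^{-(k-j)\tau A}\Delta_k-\sum_{i=j}^{k-1}e^{-(i+1-j)\tau A}R_i .
$$

By (A3),
$$m_j\le CS'+C\sum_{i=j}^{k-1}e^{-i\tau}m_{i+1}.$$
The same inequality holds at all larger indices. The discrete Gronwall inequality gives

$$
m_j\le CS'\prod_{i\ge0}(1+Ce^{-i\tau})\le C'S' .
$$

Requiring $C'S'\le1$ closes the induction. ∎

## B Proof of Proposition 1

**Descent.** Telescoping and Lemma 1(a) give

$$
|x_j-\varphi_{j\tau}(x)|\lesssim\sum_{i<j}e^{-(j-i-1)\tau}\sigma_i\lesssim Se^{-j\tau}. \tag{6}
$$

The use of the lemma is justified by induction. If (6) holds at index $i$, then $\Phi(x_i)$ and $x_{i+1}$ are within $O(S)$ of the trajectory of $x$. For small $S$, they lie in $\mathcal X$ by (A2). We also obtain $|x_j|\le Le^{-j\tau}$.

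**Fit.** Let $P$ be the degree $p$ Taylor polynomial of $F_r$ at the origin. Then $\|F_r-P\|_{C^\beta(B_{2L})}\lesssim r^{\beta-1}$. Thus $P$ has residual $O(\sigma_k+r^\beta)$ in Step 2, and so does the minimizer $Q$. By (5),

$$
\|F_r-Q\|_{C^\beta(B_{2L})}\lesssim\sigma_k/r+r^{\beta-1}. \tag{7}
$$

**Shift.** Let $X(s)=\varphi_s(x_k)/r$ and $Y(s)=\psi^Q_s(x_k/r)$. On $[0,\tau_0]$, both curves stay in $B_{2L}$ and are bounded in $C^{\beta+1}$. The function $d=r(X-Y)$ satisfies $d(0)=0$ and

$$
\dot d=r(F_r-Q)(X)+\Big(\int_0^1DQ\big(Y+\vartheta(X-Y)\big)\,d\vartheta\Big)d .
$$

By (7), the first term has $C^\beta$ norm $O(\sigma_k+r^\beta)$. The matrix in the second term is bounded in $C^\beta$, because $Q$ is a polynomial with bounded coefficients. Gronwall's inequality and successive differentiation give $\|d\|_{C^{\beta+1}}\lesssim\sigma_k+r^\beta$.

Interpolation at $p+2$ evenly spaced nodes has a Lebesgue constant depending only on $p$. Therefore

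$$
|y_k-\varphi_t(x_k)|=|\hat d(t)-d(t)|\lesssim\sigma_k+h^{\beta+1}r^\beta . \tag{8}
$$

**Ascent.** Put $a_j=\varphi_t(x_j)$, so that $|a_j|\le2Le^{-j\tau}$. Commutation gives

$$
|a_{j+1}-\Phi(a_j)|=|\varphi_t(x_{j+1})-\varphi_t(\Phi(x_j))|\le2\sigma_j .
$$

Estimate (8) gives (4) at index $k$. Suppose (4) holds above index $j$. By (6), $y_{j+1}$ is within $O(S)$ of the trajectory of $x$, so it lies in $B_L$.

The point $w^*=\Phi^{-1}(y_{j+1})$ is within $1/(8\Lambda)$ of $y_{j+1}$. Each update in Step 4 satisfies

$$
|w_{\rm new}-w^*|\le\tfrac12|w-w^*|+\sigma_j .
$$

For small $S$, all iterates are therefore within $1/(2\Lambda)$ of the trajectory of $x$, and are valid resets. At termination $|y_j-w^*|\le3\sigma_j$, so $|y_{j+1}-\Phi(y_j)|\le6\sigma_j$.

Apply Lemma 2 on the indices $j,\dots,k$. By (8), $S'\lesssim S$. This proves (4) at index $j$, with a constant independent of $j$. The number of readings follows directly from the algorithm. ∎

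## C Proof of Theorem 1

**From states to values.** Given a small $\varepsilon>0$, put $m=\lceil h\varepsilon^{-1/(\beta+1)}\rceil$. Run Algorithm 1 at the phases $t_i=ih/m$, $0\le i<m$, sharing the readings of Steps 1–3. Reset to each output and take $\varepsilon$-accurate readings at multiples of $h$.

By Lemma 1(a), these readings approximate $\varphi_s(x)$ with error $O(Se^{-s}+\varepsilon)$ on a grid of spacing $h/m$. Since $\nabla\ell(0)=0$, the corresponding utility values have error

$$
O\big((e^{-s}+\varepsilon)(Se^{-s}+\varepsilon)\big).
$$

Apply the composite interpolatory rule with $p+2$ nodes per panel, up to a time $T=\log(1/\varepsilon)+O(1)$. By Lemma 1(b), the quadrature error is $O((h/m)^{\beta+1})$ and the omitted tail is $O(e^{-T})$. The errors in the utility values contribute $O(S+\varepsilon+T\varepsilon^2)$. Hence

$$
|\hat V(x)-V(x)|\lesssim S+\varepsilon. \tag{9}
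$$

This last stage takes $O(mT/h)$ readings.

**Part (i).** If $\kappa\ge\beta$ or $\delta\ge h^{\beta+1}$, take $k=0$ and $\sigma_0=\delta+h^{\beta+1}$. Then $S\lesssim\omega_\kappa(h,\delta)$.

Otherwise $\kappa<\beta$ and $0<\delta<h^{\beta+1}$. Take $\sigma_j=\delta$ for all $j$, and choose $k$ with $r^\beta\asymp\delta/h^{\beta+1}$. Summing the geometric series in (3) gives

$$
S\lesssim\delta r^{-\kappa}+h^{\beta+1}r^{\beta-\kappa}\asymp\delta^{1-\theta}h^{(\beta+1)\theta}.
$$

In both cases (3) holds when $h_0$ and $\delta_0$ are small. Apply (9) with $\varepsilon=\omega_\kappa(h,\delta)\ge\delta$.

**Part (ii).** It suffices to treat small $\varepsilon$. Choose $k$ with $r^{\beta-\kappa}\asymp\varepsilon$, and take $\sigma_j=r^\beta$. Then $S\lesssim\varepsilon$, and both $k$ and $\log(1/\sigma_k)$ are $O(\log(1/\varepsilon))$. After rescaling $\varepsilon$, Proposition 1 gives the first assertion.

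For fixed $h$, the value estimate takes $O(\varepsilon^{-1/(\beta+1)}\log^2(1/\varepsilon))$ readings in total. Solving for $\varepsilon$ gives the second assertion.

**Part (iii).** Put $\mathsf L=\log(1/\varepsilon)$. Keep $r^{\beta-\kappa}\asymp\varepsilon$, but now take
$$\sigma_j=\varepsilon e^{-\kappa j\tau}.$$
Then $\sigma_k\asymp r^\beta$ and $S\lesssim\varepsilon\mathsf L$.

An average of $C\sigma^{-2}\mathsf L$ fresh Gaussian readings is $\sigma$-accurate, except with conditional probability at most $\varepsilon^3$. We first analyze the run in which all such averages are accurate. The shared Steps 1–3 take $O(r^{-2\beta}\mathsf L^2)$ readings.

Averaging separately for each phase in Step 4 would lose a factor $m$. To avoid this, at level $j$ partition space into cubes of side $\sigma_j^{1/\beta}$. When a request first falls in a cube, take $\sigma_j$-accurate averages of $\Phi$ on a scaled copy of a fixed unisolvent set in that cube. Answer all level $j$ requests in the cube with the resulting degree $p$ interpolant.

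The flow of a $C^\beta$ field is $C^\beta$ in the initial state, so these answers have error $O(\sigma_j)$. Proposition 1 applies with the tolerances multiplied by a constant. For small $\varepsilon$, the cubes lie in $\mathcal X$, because all requests are within $1/(2\Lambda)$ of the trajectory of $x$.

We now count the cubes. By (4), for every phase, $y_{j+1}$ is within $O(\mathsf L\sigma_j)$ of the curve
$$\{\varphi_t(x_{j+1}):0\le t\le h\},$$
whose length is $O(e^{-j\tau})$. Since $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz, each error-free iterate in Step 4 is a 2-Lipschitz function of $y_{j+1}$. The computed iterate differs from it by $O(\sigma_j)$.

All level $j$ requests therefore lie within $O(\mathsf L\sigma_j)$ of $O(\mathsf L)$ curves, each of length $O(e^{-j\tau})$. For small $\varepsilon$, this distance is less than $\sigma_j^{1/\beta}$. The requests thus meet $O\big(\mathsf L(1+e^{-j\tau}\sigma_j^{-1/\beta})\big)$ cubes, and level $j$ takes

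$$
O\Big(\mathsf L^2\big(\sigma_j^{-2}+e^{-j\tau}\sigma_j^{-2-1/\beta}\big)\Big)
$$

readings. Both terms increase with $j$, since $\kappa\ge1$. At $j=k$, both have order $r^{-2\beta}$. All levels together take

$$
O\big(\varepsilon^{-2\beta/(\beta-\kappa)}\mathsf L^3\big)
$$

readings. The quadrature stage takes $O(\varepsilon^{-2-1/(\beta+1)}\mathsf L^2)$, which is smaller because $2\beta/(\beta-\kappa)\ge2+2/(\beta-1)$.

The number of averages is $O(\varepsilon^{-1/\beta}\mathsf L^2)$. A union bound on the first inaccurate average gives failure probability $O(\varepsilon)$. Return $0$ if the budget would be exceeded or a reset would leave $\mathcal X$, and clip the output to a fixed interval containing all possible values. By (9), the expected error is $O(\varepsilon\mathsf L)$. Solving for $\varepsilon$ in terms of $M$ proves the claim. ∎

## D Proof of Theorem 2

In this appendix, constants may also depend on $F_0$ and $\rho_0$. Write $A=DF_0(0)$. Let $\lambda$ be its slowest decay rate, so that its fastest is $\kappa_0\lambda$. By (A2), $\lambda\ge1$.

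**Step 1: Coordinates.** We use the smooth normal form theorem (Sternberg, 1957; Chen, 1963):

> A $C^\infty$ field with Hurwitz linear part $A$ is conjugate near the origin, by a $C^\infty$ diffeomorphism $H$ tangent to the identity, to a polynomial field $G(z)=Az+G_2(z)$. In Jordan coordinates with eigenvalues $\mu_1,\dots,\mu_n$, a monomial $z^\alpha$ occurs in component $i$ of $G_2$ only if $|\alpha|\ge2$ and $\mu_i=\sum_j\alpha_j\mu_j$.

Taking real parts shows that each component of $G_2$ involves only strictly slower variables. Thus $G$ is triangular, and its flow $\gamma_t$ is complete. The formula $H=\gamma_{-t}\circ H\circ\varphi_t$ extends the conjugacy to the basin of $F_0$. Moreover, the slowest components of $G_2$ vanish, and $G_2$ does not depend on the fastest variables.

Choose a left eigenvector $\xi$ for a slowest eigenvalue. Choose a right eigenvector $\mathbf e$, with $\operatorname{Re}\mathbf e\ne0$, for a fastest eigenvalue $\mu$. Define

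$$
\rho(z)=|\xi z|,\qquad s(z)=-\lambda^{-1}\log\rho(z),\qquad E(s)=\operatorname{Re}(e^{\mu s}\mathbf e).
$$

Since $\kappa_0>1$, we have $\xi E=0$. For every real $c$,

$$
s(\gamma_tz)=s(z)+t,\qquad E'=AE,\qquad G(z+cE)=G(z)+cAE.
$$

Also $|E(s(z))|\lesssim\rho(z)^{\kappa_0}$.

**Step 2: A family with explicit flows.** For a bounded smooth function $a:\mathbb R\to\mathbb R$, let

$$
U_a(z)=a'(s(z))\,E(s(z)),
$$

extended by zero where $\rho=0$. Differentiation using the identities above shows that the flow of $G+U_a$ is

$$
\gamma^a_t(z)=\gamma_t(z)+\big(a(s+t)-a(s)\big)E(s+t),\qquad s=s(z). \tag{10}
$$

Trajectories with $\rho=0$ are unchanged.

Let $\chi_0$ be a smooth cutoff with compact support in the basin, equal to $1$ near the forward orbit of $\mathcal X$. Set

$$
F_a=F_0+\chi_0\,(DH)^{-1}\,(U_a\circ H).
$$

By (10), if $\|a\|_\infty$ is small, trajectories from $x\in\mathcal X$ move by $O(\|a\|_\infty e^{-t}|x|)$ and remain where $\chi_0=1$. Hence $F_a\in\mathcal U$, provided that $\|a\|_\infty$ is small, $U_a$ is small in $C^\beta$ on a fixed large ball, and $DU_a(0)=0$. Each choice of $a$ below has these properties.

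**Step 3: Effect on the value.** Put $\tilde\ell=\ell\circ H^{-1}$ and $\tilde V=V_{F_0}\circ H^{-1}$. Since $\gamma_t(z+cE(0))=\gamma_t(z)+cE(t)$, the derivative of $\tilde V$ in direction $E(0)$ is the continuous function

$$
z\mapsto\int_0^\infty D\tilde\ell(\gamma_tz)E(t)\,dt .
$$

It cannot vanish on a neighborhood of the origin, because $\tilde V$ is positive definite. Choose $z_*=H(x_*)$, with $x_*\in\Omega$, at which both this derivative and $\rho$ are nonzero. Rescale $\xi$ so that $s(z_*)=0$.

Let $w(t)=D\tilde\ell(\gamma_tz_*)E(t)$. Then $w$ and $w'$ are integrable, and $\int_0^\infty w\ne0$. Taylor expansion in (10) gives

$$
V_{F_a}(x_*)-V_{F_0}(x_*)=\int_0^\infty\big(a(t)-a(0)\big)w(t)\,dt+O(\|a\|_\infty^2). \tag{11}
$$

Fix a compact interval $\mathcal I\subset(0,\infty)$, of positive length, on which $w$ does not vanish.

**Step 4: Proof of (i).** It suffices to find $F_a\in\mathcal U$ whose exact readings are within $\delta$ of those of $F_0$. The sensor can then return the readings of $F_0$ for both systems. Any estimator errs by at least half the value gap, in expectation, on one of them.

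First take $a$ to be $c\delta$ times a fixed nonnegative bump supported in $\mathcal I$. For small $c$, (10) bounds the change in every reading by $\delta$, and (11) gives a gap $\gtrsim\delta$. This proves the first term of $\omega_{\kappa_0}$. It also settles the case $\kappa_0<\beta$ with $\delta\ge h^{\beta+1}$ or $\delta=0$.

For the remaining cases, let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $s_1\in[0,\infty]$, put $r=e^{-\lambda s_1}$ and

$$
a(s)=\eta\,\chi(s-s_1)\cos(2\pi s/h),
$$

where $s_1=\infty$ means that there is no cutoff. Integration by parts gives $\int_0^\infty aw=O(\eta h)$, uniformly in $s_1$. Since $a(0)=\eta$, (11) gives a value gap $\gtrsim\eta$ when $h$ and $\eta$ are small.

We next bound the smoothness of $U_a$. For $i\ge1$ we have $|D^is|\lesssim\rho^{-i}$. Consequently

$$
|D^iU_a|\lesssim\eta h^{-1-i}\rho^{\kappa_0-i},\qquad 0\le i\le p+1,
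$$

and $U_a$ vanishes for $\rho\le e^{-\lambda}r$. On a fixed ball, this implies

$$
\|U_a\|_{C^\beta}\lesssim\eta h^{-\beta-1}\times
\begin{cases}1,&\kappa_0\ge\beta,\\ r^{\kappa_0-\beta},&\kappa_0<\beta.\end{cases} \tag{12}
$$

To check the Hölder seminorm, take two points $z,z'$. If $|z-z'|\le ch\max\{\rho(z),\rho(z')\}$, then $\rho$ is comparable along the segment between them, and the bound on $D^{p+1}U_a$ applies. Otherwise, use
$$|D^pU_a|\lesssim\eta h^{-\beta-1}\rho^{\kappa_0-\beta}(h\rho)^{\beta-p}$$
at each point separately. When $s_1=\infty$ and $\kappa_0\ge\beta>p$, all derivatives through order $p$ extend by zero to $\rho=0$. In particular $DU_a(0)=0$.

If $\kappa_0\ge\beta$, take $s_1=\infty$ and $\eta=ch^{\beta+1}$. Then $F_a\in\mathcal U$. Since $a$ is $h$-periodic, (10) shows that all readings coincide exactly. The gap is $\gtrsim h^{\beta+1}$.

If $\kappa_0<\beta$ and $0<\delta<h^{\beta+1}$, take

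$$
r^\beta=\delta/h^{\beta+1},\qquad \eta=ch^{\beta+1}r^{\beta-\kappa_0}.
$$

Again $F_a\in\mathcal U$. The difference $a(s+jh)-a(s)$ vanishes unless $s+jh>s_1$, and in that case $|E(s+jh)|\lesssim r^{\kappa_0}$. Every reading therefore changes by $O(\eta r^{\kappa_0})=O(c\delta)$, which is at most $\delta$ for small $c$. The gap is

$$
\gtrsim\eta=c\,\delta^{1-\kappa_0/\beta}h^{(\beta+1)\kappa_0/\beta}.
$$

This proves (i).

**Step 5: Proof of (ii).** We adapt the standard bump construction (Novak, 1988). Run the algorithm on $F_0$. Each request $(x,j)$ with $\rho(H(x))>0$ determines two numbers, $s(H(x))$ and $s(H(x))+jh$.

Divide $\mathcal I$ into $4M$ equal intervals. At least $2M$ of them contain none of these numbers in their interiors. Let $a$ consist of a scaled nonnegative bump of height $cM^{-(\beta+1)}$ on each such interval. Then $\|a\|_{C^{\beta+1}}\lesssim c$, so $F_a\in\mathcal U$ for small $c$.

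By (10), the algorithm receives the same answers on $F_a$ as on $F_0$. By (11), the values differ by $\gtrsim M^{-(\beta+1)}$.

**Step 6: Proof of (iii).** The minimax error is nonincreasing in $M$, so it suffices to treat large $M$. Use the last pair from Step 4 with $\delta=\varsigma/\sqrt M<h^{\beta+1}$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the adaptively collected data is at most $M\delta^2/(2\varsigma^2)=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point bound (Tsybakov, 2009) gives an expected error of at least one eighth of the value gap. This gap has order $M^{-(\beta-\kappa_0)/(2\beta)}$. ∎

## E Proof of Theorem 3

**The smallest stiffness ratio.** Let $A_0$ be the linearization under $u^{(0)}$, and let $B=g(0)$. Feedback leaves the uncontrollable eigenvalues unchanged, so every admissible policy has ratio at least $\kappa_{\rm u}$.

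The remaining eigenvalues can be assigned freely, subject to conjugate symmetry (Wonham, 1967). Put them all at the real part of an uncontrollable eigenvalue, or at $-1$ if there is none. This gives a gain $K_1$ for which $A_0+BK_1$ is Hurwitz with ratio $\kappa_{\rm u}$.

It remains to impose this gain near the origin while preserving admissibility. Results of this kind are known (Benachour et al., 2014); we include a direct argument.

The stabilizing gains are the image of the convex set

$$
\{(X,Y):X\succ0,\ A_0X+XA_0^\top+BY+Y^\top B^\top\prec0\}
$$

under $(X,Y)\mapsto YX^{-1}$. Hence there is a smooth path $K(\vartheta)$ of stabilizing gains, equal to $0$ for $\vartheta\le0$ and to $K_1$ for $\vartheta\ge1$. Define

$$
u(x)=u^{(0)}(x)+K(\vartheta(x))\,x,\qquad \vartheta(x)=\eta\log(r_1/|x|).
$$

This policy is smooth. It equals $u^{(0)}$ for $|x|\ge r_1$, and its closed-loop linearization is $A_0+BK_1$.

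Let $\Pi(\vartheta)$ solve the Lyapunov equation for $A_0+BK(\vartheta)$ with right-hand side $-I$, and put $W=x^\top\Pi(\vartheta(x))x$. Near the origin, $\dot\vartheta=O(\eta)$, and therefore

$$
W\asymp|x|^2,\qquad \dot W\le-(1-C\eta-C|x|)|x|^2,
$$

with constants independent of $\eta$ and $r_1$.

Choose $\eta$, and a ball about the origin inside the interior of $\Omega$, so that $\dot W\le-|x|^2/2$ on that ball. Then choose $r_1$ so small that trajectories from $B_{r_1}$ cannot leave it. Every trajectory from $\mathcal X$ follows the original closed loop until it reaches $B_{r_1}$, and then converges to the origin. The new policy is admissible.

**Part (i).** Every admissible closed loop has ratio at least $\beta$, so Theorem 2(i) applies. With $g$ and $u$ fixed, its perturbations of $F$ are perturbations of $f$.

**Part (ii).** Use the policy just constructed, and choose $\kappa\in(\kappa_{\rm u},\beta)$. For $\varepsilon\le h$, Theorem 1(ii) gives $y$ with $|y-\varphi_\varepsilon(x)|\le\varepsilon^2$, using $O(\log^2(1/\varepsilon))$ readings. Then

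$$
\frac{y-x}{\varepsilon}-g(x)u(x)=f(x)+O(\varepsilon).
$$

Rescaling $\varepsilon$ proves the claim.

**Part (iii).** Estimate $f$ to accuracy $\varepsilon^2$ on $\varepsilon\mathbb Z^n\cap\Omega$, using the exact value $0$ at the origin. Let $\hat f$ be the multilinear interpolant. On grid cells contained in $\Omega$, the error $\hat f-f$ has size $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. Hence
$$|\hat f(x)-f(x)|\lesssim\varepsilon|x|.$$

Apply the same controller $u^{(0)}(x)+v(t)$ to the plant and to the model, both started at $x_0$. Suppose that one of the two trajectories, denoted by $y$, has cost below a fixed bound and stays at distance at least $\sqrt\varepsilon$ from the complement of $\Omega$. The lower bounds on $q$ and $R$ imply
$$\int_0^\infty(|y|^2+|v|^2)\,dt\lesssim1.$$

Let $\Delta$ be the difference of the trajectories. As long as $|\Delta|\le\sqrt\varepsilon/2$,

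$$
\dot\Delta=A_0\Delta+O\big((|y|+|v|+\sqrt\varepsilon)|\Delta|\big)+O(\varepsilon|y|).
$$

For $W=\Delta^\top\Pi(0)\Delta$ and small $\varepsilon$, Young's inequality gives

$$
\dot W\le-\tfrac12|\Delta|^2+C(|y|^2+|v|^2)W+C\varepsilon^2|y|^2 .
$$

Gronwall's inequality yields $\|\Delta\|_{L^\infty}+\|\Delta\|_{L^2}\lesssim\varepsilon$. In particular, the condition on $\Delta$ holds for all time. The two utilities differ by $O\big((|y|+|v|+|\Delta|)|\Delta|\big)$. By the Cauchy–Schwarz inequality, the two costs differ by $O(\varepsilon)$.

The learner chooses $v$ minimizing the model cost to within $\varepsilon$, among signals whose model trajectory stays at distance at least $\sqrt\varepsilon$ from the complement of $\Omega$.

The true optimal trajectory and its derivative are square integrable, so it converges to the origin. It therefore has positive distance from the complement of $\Omega$. By the comparison above, its signal is feasible in the model for small $\varepsilon$, with model cost at most $\inf_uJ(x_0,u)+O(\varepsilon)$.

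A second application of the comparison shows that the chosen controller has true cost at most $\inf_uJ(x_0,u)+O(\varepsilon)$. The grid requires $O(\varepsilon^{-n}\log^2(1/\varepsilon))$ readings. Rescaling $\varepsilon$ completes the proof. ∎
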